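\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Fading Memory on Directed Networks]{The Directed Networks that Flock under Every Fading Memory of Dafermos Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34K25, 34C25, 45J05, 45M05, 93D50.}
\keywords{Cucker--Smale model, Fading memory, Directed graphs, Detailed balance, Periodic solutions.}

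\begin{document}

\begin{abstract}
We consider finitely many agents on a weighted directed graph, each of which accumulates its past Cucker--Smale alignment force through its own memory kernel of Dafermos type. We determine the networks on which every solution flocks, for all such kernels and all positive, Lipschitz, non-increasing, non-integrable communication functions. On the line, these are the rooted networks whose strongly connected components satisfy detailed balance. The same conditions characterize consensus for all kernels in the linear first-order model. In dimension two and higher, exactly one more condition is needed: no component may listen to more than one agent outside itself. On these networks flocking is exponential, whatever the strength and length of the memory. If a component has two leaders, we construct kernels and a nearly constant communication function for which it moves periodically in a plane while its leaders rest. As a consequence, for some kernel and communication function, the all-to-all model admits no flocking estimate uniform in the number of agents.
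\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the model of Cucker and Smale \cite{CS}, agents with positions $x_i\in\R^n$ and velocities $v_i\in\R^n$, $i\in[N]:=\{1,\dots,N\}$, obey
\begin{equation}\label{eq:CS}
\dot x_i=v_i,\qquad \dot v_i=\sum_{k=1}^N a_{ik}\,\psi(|x_i-x_k|)(v_k-v_i).
\end{equation}
For all-to-all coupling and a non-integrable communication function $\psi$, all solutions flock \cite{CS,HL}. Real interactions are often one-sided, and the theory has been extended to directed networks, notably to the hierarchies of Shen \cite{Shen}.

Time lags enter \eqref{eq:CS} in two ways. If only the information received from other agents is delayed, a maximum principle survives. This gives flocking for arbitrary delays with rates independent of $N$ \cite{RC}, as well as results on hierarchies \cite{PR} and strongly connected digraphs \cite{CCP}. If the whole alignment force is delayed, the maximum principle is lost. For all-to-all coupling, Haskovec and Markou \cite{HM} proved flocking when the moments of the delay distribution and the initial velocity fluctuation are small. The recent results \cite{CHP,HWWZ} also require short delays.

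Pignotti and Wang \cite{PW} showed that no smallness is needed when past relative states are accumulated through kernels satisfying the condition of Dafermos \cite{Daf}. Their memory coupling is symmetric, all-to-all and independent of the distances. They ask what happens for asymmetric couplings, directed topologies and agents with different memory rates. We answer this question by characterizing the networks on which convergence holds for every choice of kernels.

A \emph{network} is a matrix of weights $a_{ik}\ge0$ with $a_{ii}=0$. We write $i\to k$, and say that $i$ \emph{listens to} $k$, if $a_{ik}>0$. The directed version of the pure memory model of \cite{PW} is the following.

\medskip
\noindent\textbf{Model A (First-Order, Link-Dependent Memory):}
\begin{equation}\label{eq:A}
\dot x_i(t)=\sum_{k:\,i\to k}\int_0^\infty g_{ik}(s)\big(x_k(t-s)-x_i(t-s)\big)\,ds .
\end{equation}
When memory is a property of the listener, we obtain:

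\medskip
\noindent\textbf{Model B (First-Order, Agent-Dependent Memory):} system \eqref{eq:A} with $g_{ik}=a_{ik}g_i$.

\medskip
Our main object is the nonlinear model in which each agent remembers the force it experienced. It is the model of \cite{HM} on a general network, with one kernel per agent.

\medskip
\noindent\textbf{Model C (Second-Order, Agent-Dependent Memory):}
\begin{equation}\label{eq:C}
\dot x_i=v_i,\qquad
\dot v_i(t)=\int_0^\infty g_i(s)\sum_{k=1}^N a_{ik}\Big[\psi(|x_i-x_k|)(v_k-v_i)\Big](t-s)\,ds .
\end{equation}

For Model B, and for Model C on the line, the network must be rooted and each strongly connected component must satisfy detailed balance. In higher dimensions there is one more obstruction, which linearization does not detect: a component must not have two leaders. For example, the hierarchy $2\to1$, $3\to1$, $3\to2$ always flocks on the line but can fail to flock in the plane. Deleting either link of agent $3$ restores flocking in every dimension.

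The proofs rest on three ingredients.
\begin{enumerate}
\item[(i)] \textbf{Finitely many encounters.} Memory can feed energy into the motion when nearby agents move quickly relative to each other. We show that such encounters eventually stop, by passing to a minimal limit solution and excluding it with a virial identity. The positivity of convex kernels used here is classical \cite{GLS}. The compactness and rigidity scheme is modeled on \cite{KM}, the selection of times on \cite{Pliss}, and Lemma \ref{lem:kin} uses a multiplier of Morawetz type \cite{Mor}.
\item[(ii)] \textbf{Reduction to a triangle.} Non-real Laplacian eigenvalues are known to destabilize second-order consensus \cite{YCC}. We show that any violation of detailed balance produces an undamped oscillation for suitable exponential kernels. The reduction uses Hurwitz's theorem as in \cite{COSW}.
\item[(iii)] \textbf{A periodic orbit sustained by two leaders.} We start from a rosette-shaped orbit around one leader. A suitable convex kernel conserves its angular momentum on average, and the second leader compensates the remaining loss. The orbit is continued with unfolding parameters, a device familiar from conservative systems \cite{MFGDV}.
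\end{enumerate}

Section \ref{sec:pre} contains the assumptions and definitions, and Section \ref{sec:main} states the results. Section \ref{sec:suff} proves flocking, Section \ref{sec:lin} treats the first-order models, and Section \ref{sec:per} constructs the periodic solutions. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\ii$ for the imaginary unit, and
\[
X_{\max}(t):=\max_{i,k}|x_i(t)-x_k(t)|,\qquad V_{\max}(t):=\max_{i,k}|v_i(t)-v_k(t)|.
\]
Kernels vanish on $(-\infty,0)$, the symbol $*$ denotes convolution on $\R$, and $\hat g(\omega):=\int_0^\infty g(s)e^{-\ii\omega s}ds$. Constants $c,C>0$ may change from line to line.

\begin{assumption}[Communication Function]\label{as:psi}
The function $\psi:[0,\infty)\to(0,\infty)$ is Lipschitz and non-increasing, and $\int_0^\infty\psi=\infty$. We set $\psi_\infty:=\lim_{r\to\infty}\psi(r)\ge0$.
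\end{assumption}

\begin{assumption}[Memory Kernels]\label{as:g}
Every kernel $g$ is \emph{admissible}: $g\in C^2([0,\infty))$, $g(0)>0$, $g(s)\to0$ as $s\to\infty$, and $g''\ge-\delta g'\ge0$ for some $\delta>0$.
\end{assumption}

This is the class of \cite{PW}. It contains all kernels $\kappa e^{-\delta s}$ with $\kappa,\delta>0$, and it is closed under sums and positive multiples. Its members satisfy $0\le g,-g'\le Ce^{-\delta s}$.

\begin{remark}
Initial histories are continuous on $(-\infty,0]$. The history of $x$ is bounded in Models A and B, and that of $v$ is bounded in Model C. The forces are locally Lipschitz and grow at most linearly. Hence contraction and Gr\"onwall's inequality give a unique global solution, as in \cite[Section 4]{PW}. On bounded time intervals it depends continuously on the weights.
\end{remark}

\begin{definition}
A first-order solution reaches \textbf{consensus} if $X_{\max}(t)\to0$. A solution of Model C \textbf{flocks} if $V_{\max}(t)\to0$ and $\sup_{t\ge0}X_{\max}(t)<\infty$. Either property is \textbf{exponential} if the convergence is exponentially fast. A network is \textbf{unconditionally flocking in $\R^n$} if every solution of Model C flocks, for all $\psi$ and $g_1,\dots,g_N$ satisfying Assumptions \ref{as:psi} and \ref{as:g}.
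\end{definition}

\begin{definition}
A \textbf{component} is a strongly connected component of the relation $\to$. A \textbf{leader} of a component $S$ is an agent $k\notin S$ such that $i\to k$ for some $i\in S$. We consider three conditions.
\begin{enumerate}
\item[(C1)] \textbf{Rootedness:} exactly one component, the \emph{root}, has no leader.
\item[(C2)] \textbf{Detailed balance:} there are $\pi_i>0$ such that $\pi_ia_{ik}=\pi_ka_{ki}$ whenever $i$ and $k$ lie in the same component.
\item[(C3)] \textbf{Single leaders:} no component has more than one leader.
\end{enumerate}
\end{definition}

By Kolmogorov's criterion \cite[Section 1.5]{Kelly}, (C2) holds if and only if the product of the weights along each simple directed cycle equals the product along the reversed cycle.

For an admissible $g$, put $P:=g/\int_0^\infty g$ and $G(s):=\int_s^\infty P$ for $s\ge0$. Then
\begin{equation}\label{eq:G}
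\tfrac{d}{dt}(G*\phi)=\phi-P*\phi .
\end{equation}

\begin{lemma}[Positivity]\label{lem:pos}
There is $q>0$ such that, for every bounded interval $I$ and every $\phi\in L^2(\R;\R^n)$ vanishing outside $I$,
\[
\int_I|P*\phi|^2+\Big|\int_I\phi\cdot(G*\phi)\Big|\le q\int_I\phi\cdot(P*\phi).
\]
\end{lemma}

\begin{proof}
Two integrations by parts give
\begin{equation}\label{eq:cos}
\omega^2\re\hat g(\omega)=\int_0^\infty(1-\cos\omega s)\,g''(s)\,ds .
\end{equation}
The right side is positive for $\omega\ne0$ and tends to $-g'(0)>0$ as $|\omega|\to\infty$. Since $\hat P(0)=1$, we get $\re\hat P\ge c/(1+\omega^2)$. Also $|\hat P|\le C/(1+|\omega|)$, $\hat G$ is bounded, and $\re\hat G=-\omega^{-1}\im\hat P$. Thus $|\hat P|^2+|\re\hat G|\le q\re\hat P$ for some $q$, and Plancherel's theorem applies.
\end{proof}

\section{Description of Main Results}\label{sec:main}

\subsection{Consensus for First-Order Systems}

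\begin{theorem}[Classification for Model A]\label{thm:A}
All solutions of Model A reach consensus, for all admissible kernels $g_{ik}$, if and only if \textup{(C1)} holds, the root has at most two agents, and every other component is a single agent. Consensus is then exponential.
\end{theorem}

Many more networks are allowed when each agent uses one kernel.

\begin{theorem}[Classification for Model B]\label{thm:B}
All solutions of Model B reach consensus, for all admissible kernels $g_i$, if and only if \textup{(C1)} and \textup{(C2)} hold. Consensus is then exponential. If \textup{(C2)} fails, some kernels $g_i(s)=\kappa_ie^{-\delta_is}$ admit a periodic solution that does not reach consensus.
\end{theorem}

\subsection{Flocking for Second-Order Systems}
The following is our main result.

\begin{theorem}[Classification for Model C]\label{thm:C}
\
\begin{enumerate}
\item[\rm(i)] A network is unconditionally flocking in $\R$ if and only if it satisfies \textup{(C1)} and \textup{(C2)}.
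\item[\rm(ii)] For $n\ge2$, a network is unconditionally flocking in $\R^n$ if and only if it satisfies \textup{(C1)}, \textup{(C2)} and \textup{(C3)}.
\end{enumerate}
On these networks, all velocities converge exponentially to a common limit.
\end{theorem}

The necessity of (C3) is a consequence of the next statement.

\begin{theorem}[Two Leaders]\label{thm:two}
Let $n\ge2$ and $\eta>0$. Assume \textup{(C2)}, and let $S$ be a component with at least two leaders. There are admissible kernels, a function $\psi$ satisfying Assumption \ref{as:psi} with $1\le\psi\le1+\eta$, and a solution of Model C with the following properties. The leaders of $S$ are at rest, the agents of $S$ move periodically, and one of them has speed greater than $2/3$ at all times.
\end{theorem}

The same mechanism affects large symmetric flocks.

\begin{theorem}[No Uniformity in $N$]\label{thm:N}
Let $n\ge2$ and $\eta>0$. There are an admissible kernel $g$ and a function $\psi$ satisfying Assumption \ref{as:psi} with $1\le\psi\le1+\eta$ such that the following holds. Consider Model C with $g_i=g$ and $a_{ik}=1/N$ for $i\ne k$. For odd $N\ge3$ there are position and velocity histories, bounded independently of $N$, whose solutions satisfy
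\[
\liminf_{N\to\infty}\ \min_{0\le t\le T}V_{\max}(t)\ge\tfrac23\qquad\text{for every }T>0 .
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] Freezing the weights $a_{ik}\psi(|x_i-x_k|)$ at any configuration preserves (C1) and (C2). So on a rooted network, Theorem \ref{thm:two} gives a persistent oscillation although every frozen system reaches consensus exponentially. It is analogous to the counterexamples to the Aizerman and Kalman conjectures surveyed in \cite{LK}.
\item[(ii)] Each solution in Theorem \ref{thm:N} flocks, by Theorem \ref{thm:C}. The constants must therefore depend on $N$, in contrast with \cite{HL,RC}.
\item[(iii)] The kernels and the function $\psi$ in Theorems \ref{thm:two} and \ref{thm:N} are constructed in the proof. We do not claim failure of flocking for a prescribed $\psi$.
\end{enumerate}
\end{remark}

\section{Exponential Flocking under Detailed Balance}\label{sec:suff}

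In this section we prove the sufficiency part of Theorem \ref{thm:C}, one component at a time.

\subsection{Reduction to one component}
Let $S$ be a finite set with masses $m_i>0$ and kernels $P_i,G_i$ as in Section \ref{sec:pre}. Equip $(\R^n)^S$ with the inner product $\langle u,u'\rangle=\sum_im_iu_i\cdot u_i'$ and its norm $\|\cdot\|$. The operators $P*$ and $G*$ act agent by agent. Lemma \ref{lem:pos} holds for this inner product, and we fix $K_0,\delta>0$ with $P_i(s)\le K_0\delta e^{-\delta s}$ for all $i$.

Let $E$ be a finite set of \emph{edges}. Each edge carries a number $a_e>0$ and a linear map $u\mapsto u_e$ of the form $u_i-u_k$ or $u_i$. For weights $w=(w_e)$, define the self-adjoint operator $L_w$ by
\[
\langle L_wu,u'\rangle=\sum_ew_e\,u_e\cdot u_e' .
\]
Note that $\|L_wu\|^2\le C\sum_ew_e^2|u_e|^2$.

\begin{proposition}\label{prop}
Let $y_e\in C^1([0,\infty);\R^n)$ satisfy $y_e\to y_e^\infty$ and $\dot y_e\to0$, and let $h$ be continuous with $\|h(t)\|\le Ce^{-\gamma t}$, $\gamma>0$. Suppose that, for $t\ge0$,
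\begin{equation}\label{eq:red}
\dot x=v,\qquad\dot v=P*f+h,\qquad f=-L_wv,\qquad w_e=a_e\psi(|x_e-y_e|),
\end{equation}
where $f:=0$ for $t<0$. If $n=1$, or if $y_e^\infty=0$ for all $e$, then $v$ converges exponentially to an element of $\ker L_a$.
\end{proposition}

\noindent\textbf{Proof of sufficiency in Theorem \ref{thm:C}.}
Order the components so that leaders precede their listeners. For a component $S$, put $m_i=\pi_i/\int_0^\infty g_i$. Each linked pair $\{i,k\}\subset S$ gives an edge with $a_e=\pi_ia_{ik}$, $u_e=u_i-u_k$ and $y_e=0$. Each link $i\to k$ to a leader gives an edge with $a_e=\pi_ia_{ik}$, $u_e=u_i$ and $y_e=x_k$. By (C2), the equations of $S$ take the form \eqref{eq:red}, where $h$ collects the initial history and the velocities of the leaders.

For the root, Proposition \ref{prop} gives a common limit velocity. By Galilean invariance we may take it to be zero. Suppose that the velocities of the leaders of a later component decay exponentially. Then so does $h$, and the positions of the leaders converge. If $n\ge2$, there is only one leader, and we place its limit position at the origin. For this component $\ker L_a=\{0\}$, so its velocities decay exponentially. The induction covers all agents, and integration in time bounds $X_{\max}$. \qed

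\subsection{Encounters and dissipation}
We turn to the proof of Proposition \ref{prop}, assuming $E\ne\emptyset$ since the other case is trivial. We will need limits in which some edges have become infinitely long. We therefore allow a set $E'\subset E$ of \emph{active} edges, with $w_e$ as in \eqref{eq:red} for $e\in E'$ and $w_e=a_e\psi_\infty$ otherwise. The original solution has $E'=E$.

The space $\ker L_w$ does not depend on time. We write $u^\perp$ for the projection of $u$ onto its orthogonal complement, and set
\[
D[u]:=\langle L_wu,u\rangle,\qquad D:=D[v],\qquad Y:=\sup_{e,t}|y_e(t)| .
\]
Regarding $w$ as given, consider on $I=[s,t]$ the linear equation
\begin{equation}\label{eq:lin}
\dot u=P*\phi+h,\qquad\phi=-\one_IL_wu,
\end{equation}
with an arbitrary $h\in L^2(I)$. Put $\mathcal I:=\|u^\perp(s)\|^2+\|h\|_{L^1(I)}^2+\|h\|_{L^2(I)}^2$.

\begin{lemma}\label{lem:lin}
Let $b_e$ be Lipschitz on $I$, with $0\le b_e\le w_e$ and $|\dot b_e|\le w_e/(2q)$. Then
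\[
\sup_I\|u^\perp\|^2+\int_ID[u]\le C_1\Big(\mathcal I+\int_I\sum_e(w_e-b_e)^2|u_e|^2\Big),
\]
where $C_1$ depends only on the masses, edges, kernels and $\psi(0)$.
\end{lemma}

\begin{proof}
Subtracting a constant element of $\ker L_w$, assume $u(s)=u^\perp(s)$. Let $z=P*\phi$ and $p=u+G*\phi$. By \eqref{eq:G}, $\dot p=\phi+h$. For $r\in I$, Lemma \ref{lem:pos} on $[s,r]$ gives
\[
\tfrac12\|p(r)\|^2+\int_s^rD[u]\le\tfrac12\|u(s)\|^2+\int_s^r\big(q\langle\phi,z\rangle-\|z\|^2+\langle p,h\rangle\big).
\]
Since $z=\dot u-h$, we have $\langle\phi,z\rangle=-\langle L_bu,\dot u\rangle+\langle L_bu,h\rangle-\langle L_{w-b}u,z\rangle$. Integrating the first term by parts, and discarding the non-positive boundary term at $r$, we find
\[
-q\int_s^r\langle L_bu,\dot u\rangle\le C\|u(s)\|^2+\tfrac14\int_s^rD[u].
\]
Young's inequality gives
\begin{align*}
q\langle L_bu,h\rangle&\le\tfrac14D[u]+C\|h\|^2,\\
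-q\langle L_{w-b}u,z\rangle-\|z\|^2&\le C\sum_e(w_e-b_e)^2|u_e|^2 .
\end{align*}
Finally, $\int_s^r\langle p,h\rangle\le\|h\|_{L^1(I)}\sup_I\|p\|$. This proves the claim with $p$ in place of $u^\perp$. To conclude, use $\|G*\phi\|^2\le C\int_ID[u]$.
\end{proof}

Fix $R>Y$, and then $\varepsilon>0$, such that for all $e$
\[
a_e\big(\psi(R-Y)-\psi_\infty\big)\le\frac1{2C_1},\qquad
\varepsilon\big(2\operatorname{Lip}\psi+\psi(0)\big)\le\frac{\psi(R+Y)}{2q}.
\]
Shifting the time origin preserves the form of \eqref{eq:red}, so we may assume $|\dot y_e|\le\varepsilon$.

A time is an \emph{encounter} if some active edge has $|x_e|\le R$ and $|v_e|\ge\varepsilon$. Let $Z$ be the closed set of encounters. Define $\chi:=\min\{1,\varepsilon\operatorname{dist}(\cdot,Z\cap I)\}$, except that $\chi:=1$ if the interior of $I$ contains no encounter. Take $b_e=w_e$ on inactive edges, and on active edges take
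\[
b_e=a_e\psi_\infty+a_e\chi\,\big(\psi(|x_e-y_e|)-\psi(R-Y)\big)_+ .
\]
The last term vanishes where $|x_e|\ge R$. Elsewhere $w_e\ge a_e\psi(R+Y)$, and $|v_e|<\varepsilon$ almost everywhere on $\{\chi>0\}$. Hence $|\dot b_e|\le w_e/(2q)$. Moreover $(w_e-b_e)^2\le w_e/(2C_1)$ unless $\chi<1$ and $|x_e|\le R$. Lemma \ref{lem:lin} yields
\begin{equation}\label{eq:key}
\sup_I\|u^\perp\|^2+\int_ID[u]\le C\,\mathcal I+C\int_{I\cap\{\chi<1\}}\sum_{e\in E'}\one_{\{|x_e|\le R\}}|u_e|^2 .
\end{equation}
The last term is absent if the interior of $I$ contains no encounter.

\begin{lemma}\label{lem:kin}
Let $J$ be a closed interval of length one and let $\rho>0$. Let $e$ be active with $\min_J|x_e|\le\rho$, and put $V=\max_J|v_e|$ and $\alpha=\int_J|\dot v_e|$. For every $\sigma>0$,
\[
\int_J\one_{\{|x_e|\le\rho\}}|v_e|^2\le3\rho(2V+\alpha),\qquad V\le2\alpha+\sigma\int_JD+C_{\rho,\sigma}.
\]
\end{lemma}

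\begin{proof}
The convex function $\theta(z)=(\rho^2+|z|^2)^{1/2}$ satisfies $|\nabla\theta|\le1$, and its Hessian is at least $1/(3\rho)$ for $|z|\le\rho$. Integrating $\frac d{dt}(\nabla\theta(x_e)\cdot v_e)$ over $J$ gives the first bound.

If $V>2\alpha$, then $|v_e|\ge V/2$ on $J$. Also $|x_e(t)|\le\rho+V|t-t_0|$ for some $t_0\in J$. Therefore
\[
\int_JD\ge\frac{a_eV}4\int_{\rho+Y}^{\rho+Y+V/2}\psi .
\]
Since $\psi$ is not integrable, the right side exceeds $V/\sigma$ when $V\ge C_{\rho,\sigma}$.
\end{proof}

For integers $j'<j$, let $\nu(j',j)$ be the number of intervals $[l-1,l]$, $j'<l\le j$, that contain an encounter. For the original solution, we put $D=0$ at negative times and count only intervals with $l\ge1$.

Apply \eqref{eq:key} to the original solution on $[0,j]$. At most $C\nu(0,j)$ of the unit intervals meet $\{\chi<1\}$. By Lemma \ref{lem:kin} and Young's inequality, each such interval $J$ contributes at most $\sigma\int_J(D+\|\dot v\|^2)+C_\sigma$ to the last term. Since $\int_0^j\|\dot v\|^2\le C+C\int_0^jD$, a small choice of $\sigma$ gives
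\begin{equation}\label{eq:count}
\int_0^jD\le C_2\big(1+\nu(0,j)\big)\qquad\text{for all }j\ge1 .
\end{equation}

\subsection{Encounters eventually stop}
An \emph{ancient solution} is a solution of $\dot x=v$, $\dot v=P*f$, $f=-L_wv$ on $(-\infty,0]$, with some active set $E'$, with $y_e\equiv y_e^\infty$, and with $\int_{-T}^0D=O(T)$ as $T\to\infty$. For the original solution or an ancient one, call an integer $j$ \emph{$M$-regular} if
\[
\nu(j-1,j)=1\qquad\text{and}\qquad\int_{j'}^jD\le M\nu(j',j)\quad\text{for all integers }j'<j .
\]
Define $\Sigma_M$ by $\Sigma_M(0)=0$ and $\Sigma_M(j)-\Sigma_M(j')=M\nu(j',j)-\int_{j'}^jD$. Then
\begin{equation}\label{eq:record}
\Sigma_M(j)>\Sigma_M(j')\ \text{ for all }j'<j\quad\Longrightarrow\quad j\text{ is $M$-regular}.
\end{equation}

\begin{lemma}[Compactness]\label{lem:comp}
Let $j_m$ be $M$-regular times of an ancient solution, or of the original solution with $j_m\to\infty$. Pass to a subsequence along which $x_e(j_m)$ is bounded for $e$ in a set $E''\subset E'$, and $|x_e(j_m)|\to\infty$ for $e\in E'\setminus E''$. Then there is an ancient solution with active set $E''$ for which $0$ is $M$-regular. If $E''=E'$, then $v^\perp(j_m)$ is bounded.
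\end{lemma}

\begin{proof}
A superscript $m$ denotes translation in time by $j_m$. Regularity gives $\int_{-T}^0\|f^m\|^2\le CT$ for $T\ge1$. Hence
\begin{equation}\label{eq:tail}
\int_{-\infty}^{-T}e^{\delta s}\|f^m(s)\|\,ds\le Ce^{-\delta T/2}\qquad(T\ge0),
\end{equation}
and $\dot v^m$ is uniformly bounded on compact intervals.

By Lemma \ref{lem:kin}, an active edge that is bounded at some time of a fixed compact interval has bounded $v^m_e$, and so is bounded on the whole interval. Thus $x_e^m$ and $v_e^m$ are locally bounded for $e\in E''$, whereas $|x_e^m|\to\infty$ locally uniformly for $e\in E'\setminus E''$.

Let $E^+=E''$ if $\psi_\infty=0$, and $E^+=E$ otherwise. Then $v_e^m(0)$ is bounded for $e\in E^+$; when $\psi_\infty>0$, this follows from $\int_{-1}^0D^m\le M$. This proves the last assertion.

Let $\bar v^m$ be the projection of $v^m(0)$ onto $\{u:u_e=0\text{ on }E^+\}$, and $\bar x^m$ that of $x^m(0)$ onto $\{u:u_e=0\text{ on }E''\}$. Along a subsequence, $x^m-\bar x^m-t\bar v^m$ converges in $C^1_{\rm loc}$ to some $x^*$, with velocity $v^*$. The weights converge locally uniformly to those of $x^*$ with active set $E''$. For $e\in E^+$, we have $w_e^mv_e^m\to w_e^*v_e^*$ locally uniformly. For $e\notin E^+$, we have $w_e^*=0$ and $|w_e^mv_e^m|^2\le w_e^mD^m\to0$ in $L^1_{\rm loc}$. So $f^m\to f^*$ in $L^2_{\rm loc}$, and \eqref{eq:tail} gives $\dot v^*=P*f^*$.

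On a compact interval and for large $m$, encounters involve only edges of $E''$, and their limits are encounters of $x^*$. Hence $\limsup_m\nu^m(j,0)\le\nu^*(j,0)$. Also $\int_j^0D^*\le\liminf_m\int_j^0D^m$. Thus $0$ is $M$-regular for the limit.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rig}
There is no ancient solution for which $0$ is $M$-regular for some $M$.
\end{lemma}

\begin{proof}
Take a counterexample with the fewest active edges. Let $p=v+G*f$, so that $\dot p=f\perp\ker L_w$. Subtracting a constant element of $\ker L_w$ from $v$, we may assume $p=p^\perp$.

\smallskip
\noindent\textit{Step 1: $Z$ is unbounded below.}
Suppose not. By regularity, $D\in L^1(-\infty,0)$. So $f$ and $G*f$ are square integrable, and $G*f\to0$ at $-\infty$. The derivative
\[
\tfrac d{dt}\tfrac12\|p\|^2=-D+\langle f,G*f\rangle
\]
is integrable. Therefore $\|p\|$, $\|v\|$ and $\|v^\perp\|$ have a common finite limit at $-\infty$. The positions grow at most linearly, so $D\ge c\,\psi(C(1+|t|))\|v^\perp\|^2$. Since $\psi$ is not integrable, the limit is zero.

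Let $t_0=\min Z$. Apply \eqref{eq:key} on $[s,t_0]$ with $h=P*(\one_{(-\infty,s)}f)$. Here $\|h(t)\|\le Ce^{-\delta(t-s)}\|f\|_{L^2(-\infty,s)}$, so $\mathcal I\to0$ as $s\to-\infty$. We obtain $v^\perp(t_0)=0$, which is impossible at an encounter.

\smallskip
\noindent\textit{Step 2: The solution returns to a bounded set.}
By Step 1, $\Sigma_{M+1}(j)\le-\nu(j,0)\to-\infty$ as $j\to-\infty$. For each $j_0\le0$, the smallest maximizer of $\Sigma_{M+1}$ on $(-\infty,j_0]$ is $(M+1)$-regular, by \eqref{eq:record}. This gives regular times $j_m\to-\infty$. By minimality, $E''=E'$ in Lemma \ref{lem:comp}. Along a subsequence, $v^\perp(j_m)$ and $x_e(j_m)$, $e\in E'$, are therefore bounded. By \eqref{eq:tail}, so is $p(j_m)$.

We claim that $x^\perp(j_m)$ is bounded. This is immediate if $\psi_\infty=0$. Otherwise, let $\mathcal V=\{u:u_e=0\text{ on }E'\}$. For $u\in\mathcal V$ we have $\langle f,u\rangle=-\psi_\infty\langle L_av,u\rangle$. So the projection of $p+\psi_\infty L_ax$ onto $\mathcal V$ is constant in time. Let $u^m$ be the projection of $x^\perp(j_m)$ onto $\mathcal V$. The difference $x^\perp(j_m)-u^m$ is bounded, and testing the conservation law with $u^m$ gives $\langle L_au^m,u^m\rangle\le C\|u^m\|$. Since $u^m\perp\ker L_a$, the claim follows.

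\smallskip
\noindent\textit{Step 3: The virial identity.}
The vector field $z\mapsto\psi(|z-y_e^\infty|)\,z$ is a gradient, because $n=1$ or $y_e^\infty=0$. This is the only use of that hypothesis. Hence $\sum_ew_e\,x_e\cdot v_e=\frac d{dt}U(x^\perp)$ for a $C^1$ function $U$, and
\[
\tfrac d{dt}\big(\langle p,x^\perp\rangle+U(x^\perp)\big)=\langle p,v\rangle .
\]
Put $I=[j_m,0]$. By Step 2, $\int_I\langle p,v\rangle\le C$, uniformly in $m$.

Let $z=P*(\one_Ip)$. Integration by parts shows that, on $I$,
\[
v-z=G(t-j_m)p(j_m)-G*(\one_{(-\infty,j_m)}f).
\]
By \eqref{eq:tail}, $\|v-z\|\le Ce^{-\delta(t-j_m)}$. Since $\dot p=f$, we also have $\|p(t)\|\le C+C(t-j_m)^{1/2}\|v\|_{L^2(I)}$. Lemma \ref{lem:pos} now gives
\[
\|v\|^2_{L^2(I)}\le C+2\|z\|_{L^2(I)}^2\le C+2q\int_I\langle p,z\rangle\le C+C\|v\|_{L^2(I)} .
\]
Thus $v\in L^2(-\infty,0)$. Then $f$ and $\dot v$ are square integrable too, and $v\to0$ at $-\infty$. This contradicts Step 1.
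\end{proof}

\subsection{Proof of Proposition \ref{prop}}
Suppose that the original solution has arbitrarily late encounters. Then \eqref{eq:count} gives $\Sigma_{C_2+1}(j)\to\infty$, and \eqref{eq:record} provides regular times $j_m\to\infty$. This contradicts Lemmas \ref{lem:comp} and \ref{lem:rig}. So there is no encounter after some time $t_0\ge0$.

Put $X=\max_e|x_e|$ and $\beta=\psi(X+Y)$, so that $D[u]\ge c\beta\|u^\perp\|^2$. Fix $T>t_0$. Let $K$ be the supremum of $\int_s^T\beta\|u^\perp\|$ over all $s\in[t_0,T]$ and all solutions of \eqref{eq:lin} on $[s,T]$ with $h=0$ and $\|u^\perp(s)\|\le1$. It is finite by \eqref{eq:key}. By Duhamel's formula, every solution of \eqref{eq:lin} on $[s,T]$ satisfies
\begin{equation}\label{eq:duh}
\int_s^T\beta\|u^\perp\|\le K\big(\|u^\perp(s)\|+\|h\|_{L^1(s,T)}\big).
\end{equation}

We show that $K$ is bounded independently of $T$. For $u$ as in the definition of $K$, set
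\[
\Theta(t)=\|u^\perp(t)\|+K_0\int_s^te^{-\delta(t-r)}\|\phi(r)\|\,dr .
\]
By \eqref{eq:key}, $\int_s^T\beta\Theta^2\le C_3$. Let $s'$ be the first time at which $\Theta\le\frac12$, or $s'=T$ if there is none. Then $\int_s^{s'}\beta\|u^\perp\|\le2C_3$. If $s'<T$, then $u$ solves \eqref{eq:lin}, restarted at $s'$, with forcing $P*(\one_{[s,s']}\phi)$. For these data, the bracket in \eqref{eq:duh} is at most $\Theta(s')\le\frac12$. Hence $K\le2C_3+K/2$, that is, $K\le4C_3$.

Applying \eqref{eq:duh} to $v$ and letting $T\to\infty$, we get, for $s\ge t_0$,
\[
\int_s^\infty\beta\|v^\perp\|\le CH(s),\qquad H(s):=\|v^\perp(s)\|+\int_0^se^{-\delta(s-r)}\|f(r)\|\,dr+e^{-\gamma s}.
\]
Since $|\dot X|\le C\|v^\perp\|$, the quantity $\int_0^{X(t)+Y}\psi$ is bounded. So $X$ is bounded, and $\beta\ge c$. Using $\|f\|\le C\|v^\perp\|$, we obtain $\int_s^\infty H\le CH(s)$. Therefore $\int_s^\infty H$ decays exponentially. As $\|\dot v\|\le CH$, the velocity converges exponentially. Its limit lies in $\ker L_a$ because $v^\perp$ is integrable. \qed

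\section{Consensus for First-Order Systems}\label{sec:lin}

\noindent\textbf{Proof of Theorem \ref{thm:B}.}
Each coordinate of Model B is the velocity equation of Model C with $n=1$ and $\psi\equiv1$. So sufficiency follows from Section \ref{sec:suff}. If (C1) fails, two components without leaders can keep different constant states. Assume now that (C2) fails.

\smallskip
\noindent\textit{Step 1: Resonant matrices.}
Let $\mathcal Q=\{\zeta:\re\zeta>0>\im\zeta\}$. Call a square matrix $M$ \emph{resonant} if $\det(M-\diag\zeta)=0$ for some vector $\zeta$ with entries in $\mathcal Q$. Suppose that the Laplacian $(\mathsf Lu)_i=\sum_ka_{ik}(u_i-u_k)$ is resonant. Take $u\ne0$ with $\mathsf Lu=(\diag\zeta)u$, and write $\zeta_i=(1-\ii\delta_i)/\kappa_i$ with $\delta_i,\kappa_i>0$. Then $\re(e^{\ii t}u)$ solves Model B with $g_i=\kappa_ie^{-\delta_is}$. It does not reach consensus, because $\mathsf Lu\ne0$. It remains to show that $\mathsf L$ is resonant.

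If $M$ is not resonant, neither is the matrix obtained by deleting row and column $j$. Indeed, divide the determinant by $-\zeta_j$ and let $\zeta_j\to\infty$ in $\mathcal Q$. The limit is a nonzero polynomial in the other variables, and by Hurwitz's theorem it has no zero with entries in $\mathcal Q$. Letting $\zeta_j\to0$ instead shows the same for the Schur complement of a nonzero entry $M_{jj}$.

\smallskip
\noindent\textit{Step 2: Reduction to a triangle.}
Take a shortest simple cycle that violates Kolmogorov's criterion, oriented so that the forward product is the larger one. Its length $\ell$ is at least $3$. Suppose that $j\to k$ for two non-adjacent vertices of the cycle. This link closes a shorter directed cycle, which satisfies the criterion, so $k\to j$. The latter link closes a second shorter cycle. Multiplying the two cycle identities and canceling $a_{jk}a_{kj}$ gives a contradiction.

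Thus the principal submatrix $M$ of $\mathsf L$ on the cycle satisfies, with indices modulo $\ell$,
\[
M_{j,j+1}=-b_j<0,\quad M_{j,j-1}=-c_j\le0,\quad M_{jj}\ge b_j+c_j,\quad\prod_jb_j>\prod_jc_j,
\]
and its other entries vanish. For $\ell\ge4$, the Schur complement of $M_{jj}$ has the same form. Its new weights are $b_{j-1}b_j/M_{jj}$ and $c_{j+1}c_j/M_{jj}$. By Step 1, it suffices to treat $\ell=3$.

\smallskip
\noindent\textit{Step 3: The triangle.}
Choose $\rho_j>0$ with $\rho_1\rho_2\rho_3=1$ and $c_j\rho_{j+1}<b_j$. Define $u$ by $u_1=1$ and $u_{j+1}=\rho_je^{2\pi\ii/3}u_j$. The numbers
\[
\zeta_j:=\frac{(Mu)_j}{u_j}=M_{jj}-b_j\rho_je^{2\pi\ii/3}-c_j\rho_j\rho_{j+1}e^{-2\pi\ii/3}
\]
lie in $\mathcal Q$. So $M$ is resonant. \qed

\medskip
Taking $\psi\equiv1$, we see that (C1) and (C2) are also necessary in Theorem \ref{thm:C}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:A}.}
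Assume the stated conditions. On the root, Model A is a case of Model B satisfying (C2). By Section \ref{sec:suff}, the root converges exponentially to a common state, which we take to be $0$. Inductively, each other agent satisfies $\dot x_i=-(\sum_kg_{ik})*(\one_{[0,\infty)}x_i)+h$, with $h$ exponentially small. The sum of the kernels is admissible. So Proposition \ref{prop}, with one agent, one edge and $\psi\equiv1$, gives exponential decay.

Conversely, (C1) is necessary as before. If there is a simple directed cycle of length at least $3$, we can choose weights violating (C2) and apply Theorem \ref{thm:B}. In the remaining case where the conditions fail, there are three distinct agents with $1\to2$, $2\to1$ and $1\to3$. Take
\[
g_{12}=\delta^{-1}e^{-s/\delta},\qquad g_{21}=g_{13}=e^{-\delta s},
\]
and $\delta e^{-s}$ on all other links. As $\delta\to0$, the characteristic determinant for solutions $e^{zt}u$ converges, locally uniformly in $\re z>0$, to
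\[
z^{N-2}\big[(z+1+z^{-1})(z+z^{-1})-z^{-1}\big]=z^{N-4}(z^4+z^3+2z^2+1).
\]
The quartic has no root on the imaginary axis, and the reciprocals of its roots sum to zero. So it has a root with $\re z>0$. By Hurwitz's theorem, for small $\delta$ there is a growing solution $e^{zt}u$. The vector $u$ is not constant, since $z\neq0$. \qed

\section{Periodic Solutions for Second-Order Systems}\label{sec:per}

Here we prove Theorems \ref{thm:two} and \ref{thm:N}, which completes the proof of Theorem \ref{thm:C}. The notation is independent of Sections \ref{sec:suff} and \ref{sec:lin}. We work in a plane, identified with $\mathbb C$, and write $z\cdot z'=\re(z\overline{z'})$. Let $C_T^k$ be the real Banach space of $T$-periodic complex $C^k$ functions. On functions of mean zero, $\partial^{-1}$ denotes the antiderivative of mean zero.

\subsection{A rosette without damping}
An agent near a resting leader, with the non-fading kernel $g\equiv1$, formally obeys an equation such as
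\begin{equation}\label{eq:ros}
\mathcal F(x):=\dddot x+(1-\epsilon|x|^4)\dot x=0 .
\end{equation}

\begin{lemma}\label{lem:ros}
Let $\ell\ge1$. For some arbitrarily small $\epsilon>0$, equation \eqref{eq:ros} has a solution $z=\sum_\omega z_\omega e^{\ii\omega t}$ with a period $T$, mean zero, $|z|<7/2$ and $|\dot z|>3/4$, such that:
\begin{enumerate}
\item[\rm(a)] The range of $\mathcal F'(z):C_T^3\to C_T^0$ consists of the functions $L^2$-orthogonal to $z$ and $\ii\dot z$. These two functions are linearly independent.
\item[\rm(b)] The curves $\partial^{-2j}z$, $0\le j<\ell$, enclose positive signed area.
\item[\rm(c)] For some admissible $g_*$, the function $\varphi(\omega)=\omega^2\re\hat g_*(\omega)$ satisfies
\[
\sum_\omega\omega^3\varphi(\omega)|z_\omega|^2<0<\sum_\omega\omega^3|z_\omega|^2 .
\]
\item[\rm(d)] There is $b\in\mathbb C$ with $|b|\ge20$ and $\int_0^Te^{-|z+b|^2}\,z\cdot\dot z\,dt>0$.
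\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: Orbits that are periodic up to rotation.}
Introduce $c=x+\ddot x$, $A=-\frac12(\ddot x+\ii\dot x)$ and $B=-\frac12(\ddot x-\ii\dot x)$. Then $x=c+A+B$ and $\dot x=\ii(A-B)$. With $\mathcal N=|x|^4\dot x$, equation \eqref{eq:ros} becomes
\[
\dot c=\epsilon\mathcal N,\qquad\dot A=\ii A-\tfrac\epsilon2\mathcal N,\qquad\dot B=-\ii B-\tfrac\epsilon2\mathcal N .
\]
Its flow $\Phi_t$ commutes with rotations and conserves
\begin{equation}\label{eq:int}
|A|^2-|B|^2\qquad\text{and}\qquad\tfrac12|c|^2-|A|^2-|B|^2-\tfrac\epsilon6|x|^6 .
\end{equation}
Write $e^{-\ii\vartheta}\Phi_{T_0}(c,2,1)=(c',A',B')$, and consider the equations $c'=c$, $\arg A'=\arg B'=0$. At $\epsilon=0$, near $(c,T_0,\vartheta)=(0,\pi,\pi)$, they read
\[
(e^{-\ii\vartheta}-1)c=0,\qquad T_0-\vartheta=0,\qquad2\pi-T_0-\vartheta=0 .
\]
The implicit function theorem gives a smooth solution $(c,T_0,\vartheta)(\epsilon)$. For small $c$ and $\epsilon$, the quantities \eqref{eq:int} determine a real pair $(A,B)$ near $(2,1)$. Hence $(A',B')=(2,1)$. We obtain a solution with
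\begin{equation}\label{eq:rel}
z(t+T_0)=e^{\ii\vartheta}z(t),\qquad z\to2e^{\ii t}+e^{-\ii t}\ \text{ in }C^\infty_{\rm loc}\ \text{ as }\epsilon\to0 .
\end{equation}
The bounds on $|z|$ and $|\dot z|$ follow.

\smallskip
\noindent\textit{Step 2: Closing the orbit.}
Locally in $C^1$,
\[
\Phi_{2\pi}=\mathrm{id}+2\pi\epsilon\big(\mathcal N_0,-\tfrac12\mathcal N_1,-\tfrac12\mathcal N_{-1}\big)+O(\epsilon^2),
\]
where $\mathcal N_k$ is the $k$-th Fourier coefficient of $|x|^4\dot x$ along $x=c+Ae^{\ii t}+Be^{-\ii t}$. The shift $t\mapsto t+\pi$ shows that $\mathcal N_0$ is odd in $c$ and that $\mathcal N_{\pm1}$ are even in $c$. Put $I=|A|^2$ and $J=|B|^2$. At $c=0$, expanding $|x|^4$ gives $-\frac12\mathcal N_1=\ii\nu_AA$ and $-\frac12\mathcal N_{-1}=\ii\nu_BB$, where
\[
\nu_A=-\tfrac12(I^2+2IJ-J^2),\qquad\nu_B=\tfrac12(J^2+2IJ-I^2).
\]
At $(c,A,B)=(0,2,1)$ we have $\nu_A=-\frac{23}2$, $\nu_B=-\frac72$ and $\det\partial(\nu_A,\nu_B)/\partial(I,J)=-34$. The derivative of $\mathcal N_0$ in the direction $c$ is the mean of $2|x|^2(c\bar x+\bar cx)\dot x$, which equals $\ii(30c+12\bar c)$.

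The initial point of $z$ is fixed by $e^{-2\ii\vartheta}\Phi_{2T_0}$. Adding the equations for $\arg A$ and $\arg B$ gives
\[
\vartheta=\pi+\tfrac{\pi\epsilon}2(\nu_A+\nu_B)+O(\epsilon^2)=\pi-\tfrac{15}2\pi\epsilon+O(\epsilon^2).
\]
For a large odd integer $Q$, choose $\epsilon$ so that $\vartheta=\pi-\pi/Q$. Then $Q\epsilon\to\frac2{15}$, and $z$ has period $T=QT_0$.

\smallskip
\noindent\textit{Step 3: Proof of \textup{(a)}.}
Let $M$ be the derivative of $e^{-\ii\vartheta}\Phi_{T_0}$ at its fixed point. The monodromy matrix of $z$ is $M^Q$. As $\epsilon\to0$, $M$ tends to the map $M_0(c,A,B)=(-c,A,B)$. By Step 2, $M^2=\mathrm{Id}+2\pi\epsilon\mathcal G+O(\epsilon^2)$, where $\mathcal G$ is block diagonal.

The $c$-block of $\mathcal G$ is $c\mapsto\ii((30+\frac{15}2)c+12\bar c)$, with eigenvalues $\pm\frac32\ii\sqrt{561}$. The $(A,B)$-block annihilates variations of the arguments and maps variations of the moduli isomorphically onto them. It therefore has rank two and square zero. Now
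\[
M^Q\to M_0\exp\big(\tfrac{2\pi}{15}\mathcal G\big).
\]
The $c$-block of this limit has eigenvalues $-\exp(\pm\ii\pi\sqrt{561}/5)\ne1$. Hence $M^Q-\mathrm{Id}$ has rank at least four for large $Q$.

The Fredholm operator $\mathcal F'(z)$ has index zero, so its range has codimension at most two. Every $x\in C_T^3$ satisfies
\[
\int_0^T\mathcal F(x)\cdot x=\int_0^T\mathcal F(x)\cdot\ii\dot x=0 .
\]
Differentiating at $z$ shows that the range is orthogonal to $z$ and $\ii\dot z$. These are independent by \eqref{eq:rel}.

\smallskip
\noindent\textit{Step 4: Proof of \textup{(b)} and \textup{(c)}.}
By \eqref{eq:rel}, the frequencies of $z$ are $\omega_k=(\vartheta+2\pi k)/T_0$, $k\in\mathbb Z$. In particular, $z$ has mean zero. As $Q\to\infty$, we have $\omega_k\to2k+1$, $z_{\omega_0}\to2$ and $z_{\omega_{-1}}\to1$. The other coefficients tend to zero in every polynomially weighted norm. So $\sum_\omega\omega^d|z_\omega|^2\to3$ for each odd integer $d$. The case $d=1-4j$ gives (b), and $d=3$ gives the second inequality in (c).

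The number $e^{\ii\vartheta}$ is a primitive $Q$-th root of unity. Choose an integer $j\ge0$ with $(j+\frac12)\vartheta$ within $\pi/Q$ of $2\pi\mathbb Z$, and put $s_*=(j+\frac12)T_0$. Then $\cos\omega_ks_*=(-1)^k+o(1)$, uniformly in $k$. Therefore
\[
\sum_\omega\omega^3(1-\cos\omega s_*)|z_\omega|^2\to-2 .
\]
Fix $Q$ large. Let $g_*''$ be a smooth probability density supported near $s_*$, plus a small positive multiple of $e^{-s}$, and let $g_*,g_*'$ vanish at infinity. The ratio $g_*''/(-g_*')$ is continuous, positive and eventually equal to $1$. So $g_*$ is admissible, and \eqref{eq:cos} gives (c).

\smallskip
\noindent\textit{Step 5: Proof of \textup{(d)}.}
Let $\mu$ be the image under $z$ of the signed measure $z\cdot\dot z\,dt$ on $[0,T]$. We first show that $\mu\ne0$. By \eqref{eq:rel}, $z$ does not vanish and its argument $\alpha$ is strictly increasing. We may therefore write $|z|=r(\alpha)$, with $r$ non-constant.

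Suppose that $\mu=0$. Test it against $\chi'(r)k(\alpha)/r$, with $\chi$ smooth and $k$ continuous and $2\pi$-periodic. It follows that $\sum_j\chi(r(\alpha+2\pi j))$, summed over the finitely many turns of one period, does not depend on $\alpha$. Since $\chi$ is arbitrary, $r$ takes finitely many values, a contradiction.

The integral in (d) is a real analytic function $W(b)$. Up to reflection it is the convolution of $\mu$ with a Gaussian, so $W\not\equiv0$. Hence it does not vanish identically on some circle $|b|=R_1\ge20$. Its mean over this circle is the integral of $z\cdot\dot z$ against a function of $|z|$, which is zero. So $W$ takes a positive value there.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
Replacing $a_{ik}$ by $\pi_ia_{ik}$ and $g_i$ by $g_i/\pi_i$, assume that the weights are symmetric within $S$. Let all agents outside $S$ that can be reached from $S$ have constant positions and zero velocity histories. They listen only to each other, so they remain at rest wherever we place them. The other agents outside $S$ do not influence $S$.

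\smallskip
\noindent\textit{Step 1: The configuration.}
Fix two leaders $k_1\ne k_2$. Take a shortest path $i_0,\dots,i_{\ell-1}$ in $S$ with $i_0\to k_1$ and $i_{\ell-1}\to k_2$. Label $i_0=1$ and put $i_\ell=k_2$. By minimality, among the agents $k_1,i_0,\dots,i_\ell$, a member of $S$ listens only to its neighbors in this list. Let $\epsilon,z,g_*,b$ be given by Lemma \ref{lem:ros}.

We seek $x_i=c_i+\xi_i$, with constant $c_i$ and $\xi_i\in C_T^3$. Here $\xi_1$ is close to $z$, the other $\xi_i$ with $i\in S$ are small and have mean zero, and $\xi_i=0$ for resting agents. Choose
\[
c_{k_1}=c_1=0,\qquad c_{i_{l-1}}-c_{i_l}=R_l\zeta_l,\qquad R_l=|b|+20(l-1)\qquad(1\le l\le\ell),
\]
where $\zeta_1=b/|b|$ and $\zeta_2,\dots,\zeta_\ell$ are unit complex numbers to be determined. Place the remaining $c_i$ at distance more than $2\ell R_\ell$ from the origin and from each other.

Let $h_l\ge0$ be smooth and non-increasing, constant on $[0,R_l-5]$ and zero on $[R_l+5,\infty)$. We require $h_1(r)=e^{-r^2}$ for $|r-R_1|\le4$, and $h_l'(R_l)=-1$ for $l\ge2$. With $\lambda_1=1$ and further parameters $\tau,\kappa,\sigma_1,\sigma_2,\lambda_2,\dots,\lambda_\ell$, set
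\begin{gather*}
m_1=\frac{\sum_ka_{1k}}{1-4^4\epsilon},\qquad m_i=\frac1\kappa\quad(i\in S\setminus\{1\}),\\
\psi(r)=1+\frac{\epsilon m_1}{a_{1k_1}}(4^4-r^4)_++\tau\sum_{l=1}^\ell\lambda_lh_l(r),\\
g(s)=e^{-\tau\sigma_1s}+\tau\sigma_2g_*(s),\qquad g_i=g/m_i\quad(i\in S).
\end{gather*}
If all parameters are positive, Assumptions \ref{as:psi} and \ref{as:g} hold. On the link $1\to k_1$, the weight is a polynomial in $|\xi_1|^2$. On the $l$-th link of the path, only $h_l$ varies. All other links from $S$ have constant weights.

Put $F_i=\sum_ka_{ik}\psi(|x_i-x_k|)(\dot\xi_i-\dot\xi_k)$. On functions of mean zero in $C_T^0$, the operator $F\mapsto\partial(g*F)$ equals
\[
\mathcal K=(1+\tau\sigma_1\partial^{-1})^{-1}+\tau\sigma_2\big(g_*(0)+g_*'*{}\big).
\]
This bounded operator depends analytically on the parameters near $\tau=0$, where it is the identity. It suffices to solve
\begin{equation}\label{eq:per}
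m_i\mathcal K^{-1}\dddot\xi_i+F_i=0\qquad(i\in S).
\end{equation}
Indeed, \eqref{eq:per} implies that $F_i$ has mean zero and that $\ddot\xi_i+g_i*F_i$ is constant. This constant has mean zero, so \eqref{eq:C} holds.

\smallskip
\noindent\textit{Step 2: An auxiliary system.}
Let $\mathcal X$ be a closed complement of $\ker\mathcal F'(z)$, and let $[F]$ denote the mean of $F$. For $\xi_1\in z+\mathcal X$ and two additional real unknowns $\alpha_1,\alpha_2$, consider
\begin{equation}\label{eq:aux}
\begin{aligned}
m_1\mathcal K^{-1}\dddot\xi_1+F_1&=\alpha_1z+\alpha_2\ii\dot z,\\
\mathcal K^{-1}\dddot\xi_i+\kappa(F_i-[F_i])&=0\qquad(i\in S\setminus\{1\}).
\end{aligned}
\end{equation}
At $\tau=\kappa=0$, the second line gives $\xi_i=0$, and the left side of the first is then $m_1\mathcal F(\xi_1)$. So $\xi_1=z$, $\alpha_1=\alpha_2=0$ is a solution. The linearization there is triangular, and it is invertible by Lemma \ref{lem:ros}(a).

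For $\tau=0$ and small $\kappa>0$, we thus obtain a solution $\xi^\kappa$ with invertible linearization. It is independent of $(\sigma,\lambda,\zeta)$. For fixed $\kappa$, it continues to small $\tau$, smoothly in $\tau$ and in $(\sigma,\lambda,\zeta)$ near any given value.

We have $\xi_1^\kappa=z+O(\kappa)$, and $\xi_i^\kappa=\kappa\partial^{-3}\sum_ka_{ik}(\dot\xi^\kappa_k-\dot\xi^\kappa_i)$ for $i\in S\setminus\{1\}$. When this relation is iterated, the leading term of $\xi_i^\kappa$ comes from the shortest paths from $i$ to $1$, and these all contribute with the same sign. Agent $i_{l-1}$ is at distance $l-1$ from agent $1$. Hence, at $\tau=0$, the differences $y_l:=\xi_{i_{l-1}}-\xi_{i_l}$ satisfy
\begin{equation}\label{eq:y}
y_l=\kappa^{l-1}\big(\gamma_l\,\partial^{-2(l-1)}z+O(\kappa)\big)\quad\text{in }C_T^3,\qquad\gamma_l>0,\quad\gamma_1=1 .
\end{equation}

\smallskip
\noindent\textit{Step 3: The remaining equations.}
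With $a_l=a_{i_{l-1}i_l}$, define
\begin{gather*}
I_l=a_l\int_0^Th_l(|R_l\zeta_l+y_l|)\,\dot y_l,\qquad
W_l=a_l\int_0^Th_l(|R_l\zeta_l+y_l|)\,y_l\cdot\dot y_l,\\
\mathcal A=\frac1\tau\sum_{i\in S}m_i\int_0^T\mathcal K^{-1}\dddot\xi_i\cdot\ii\dot\xi_i,\qquad
\mathcal B=-\frac1\tau\sum_{i\in S}m_i\int_0^T\mathcal K^{-1}\dddot\xi_i\cdot\xi_i .
\end{gather*}
We claim that the solution of \eqref{eq:aux} solves \eqref{eq:per} provided that
\begin{equation}\label{eq:bif}
\lambda_lI_l=I_1\quad(2\le l\le\ell),\qquad\mathcal A=0,\qquad\mathcal B=\sum_{l=1}^\ell\lambda_lW_l .
\end{equation}
Constant weights contribute no mean force. So $[F_i]=0$ off the path, and $T[F_{i_l}]=\tau(\lambda_{l+1}I_{l+1}-\lambda_lI_l)=0$ for $1\le l<\ell$.

Next, summing over links and using the symmetry of the weights,
\[
\sum_{i\in S}F_i\cdot\ii\dot\xi_i=0,\qquad\sum_{i\in S}\int_0^TF_i\cdot\xi_i=\tau\sum_l\lambda_lW_l .
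\]
In the second identity, the constant weights and the link $1\to k_1$ contribute exact derivatives. By \eqref{eq:aux} and \eqref{eq:bif}, the function $\alpha_1z+\alpha_2\ii\dot z$ is therefore orthogonal to $\xi_1$ and $\ii\dot\xi_1$. Since $\xi_1$ is close to $z$, this forces $\alpha_1=\alpha_2=0$. The claim follows.

\smallskip
\noindent\textit{Step 4: Solution of \eqref{eq:bif}.}
The integrals in $\mathcal A$ and $\mathcal B$ vanish for every $\xi$ when $\tau=0$. So $\mathcal A$ and $\mathcal B$ extend smoothly to $\tau=0$. The symbol of $\mathcal K^{-1}\partial^3$ is $-\omega^2/\hat g(\omega)$, and $\re(1/\hat g)=\tau(\sigma_1+\sigma_2\varphi)+O(\tau^2)$. At $\tau=0$ this gives
\begin{align*}
\mathcal A&=T\sum_{i,\omega}m_i\,\omega^3\big(\sigma_1+\sigma_2\varphi(\omega)\big)|\xi^\kappa_{i,\omega}|^2=:\sigma_1\mathcal A_1+\sigma_2\mathcal A_2,\\
\mathcal B&=T\sum_{i,\omega}m_i\,\omega^2\big(\sigma_1+\sigma_2\varphi(\omega)\big)|\xi^\kappa_{i,\omega}|^2=:\sigma_1\mathcal B_1+\sigma_2\mathcal B_2 .
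\end{align*}
The agents $i\ne1$ contribute $O(\kappa)$ to these coefficients. By Lemma \ref{lem:ros}(c) and \eqref{eq:cos}, for small $\kappa$,
\begin{equation}\label{eq:sign}
\mathcal A_1>0>\mathcal A_2,\qquad\mathcal B_1,\mathcal B_2>0 .
\end{equation}

We stay at $\tau=0$. By Lemma \ref{lem:ros}(d), $W_1$ has a positive limit as $\kappa\to0$. The sum $W_1+b\cdot I_1$ is the integral of an exact derivative and vanishes. So $I_1$ has a nonzero limit.

Let $l\ge2$. A closed curve $y$ and a unit vector $\zeta$ satisfy $\int_0^T(\zeta\cdot y)\dot y=\ii\zeta\operatorname{Area}(y)$. Taylor's formula, \eqref{eq:y} and Lemma \ref{lem:ros}(b) therefore give
\[
I_l=\kappa^{2(l-1)}\big(-\gamma_l'\,\ii\zeta_l+O(\kappa)\big),\qquad W_l=O(\kappa^{3(l-1)}),
\]
with $\gamma_l'>0$ and with errors controlled in $C^1$ with respect to $\zeta_l$. For small $\kappa$, the map $(\lambda_l,\zeta_l)\mapsto\lambda_lI_l$ is thus a diffeomorphism of $(0,\infty)\times\{|\zeta|=1\}$ onto $\mathbb C\setminus\{0\}$. So $\lambda_lI_l=I_1$ has a non-degenerate solution, and it satisfies $\lambda_lW_l=O(\kappa^{l-1})$.

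Fix $\kappa$ so small that all of this holds and $\sum_l\lambda_lW_l>0$. By \eqref{eq:sign}, the last two equations of \eqref{eq:bif} form an invertible linear system for $(\sigma_1,\sigma_2)$, and its solution is positive. The Jacobian of \eqref{eq:bif} in $(\lambda,\zeta,\sigma)$ is block triangular and invertible. The implicit function theorem now solves \eqref{eq:bif} for small $\tau>0$, with $\sigma_1$, $\sigma_2$ and all $\lambda_l$ positive.

Taking first $\epsilon$, then $\kappa$, and then $\tau$ small, we also have $1\le\psi\le1+\eta$ and $|\dot x_1|>2/3$. \qed

\subsection{Proof of Theorem \ref{thm:N}}
Apply Theorem \ref{thm:two} to a single agent that listens to two leaders, each with weight $\frac12$. Let $g$ be its kernel. For $N=2M+1$, give one agent its periodic history, and give $M$ agents the resting history of each leader.

By uniqueness, each group of $M$ agents stays together. The system therefore reduces to three agents. The single agent listens to each group with weight $M/N$. Each group listens to the other group with weight $M/N$, and to the single agent with weight $1/N$. In the limit $N\to\infty$, the groups remain at rest and the single agent follows its periodic orbit. Continuous dependence on the weights on $[0,T]$ proves the assertion. \qed

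\section{Conclusion}\label{sec:con}

We have identified the directed networks on which convergence holds for every fading memory of Dafermos type. With one kernel per agent, the symmetry assumed in \cite{PW} can be relaxed exactly to detailed balance within each component of a rooted network. For the nonlinear Cucker--Smale force with all non-integrable communication functions, the answer is the same on the line. In higher dimensions, each component must in addition have at most one leader. A second leader destroys the virial identity and can sustain a periodic motion.

Several questions remain. The compactness argument gives no explicit flocking time, and Theorem \ref{thm:N} shows that a general bound must depend on $N$. Our periodic orbits use non-exponential kernels and a specially chosen $\psi$. It would be interesting to know how the classification changes if only exponential kernels, or only the weights $(1+r^2)^{-\beta}$, are allowed.

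\begin{thebibliography}{99}

\bibitem{COSW} Y.-B.~Choe, J.~G.~Oxley, A.~D.~Sokal, and D.~G.~Wagner, ``Homogeneous multivariate polynomials with the half-plane property'', \textit{Adv. in Appl. Math.}, 32 (2004), 88--187.

\bibitem{CCP} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures'', \textit{J. Dynam. Differential Equations}, (2025), doi:10.1007/s10884-025-10452-4.

\bibitem{CHP} E.~Continelli, J.~Haskovec, and C.~Pignotti, ``Consensus and flocking with transmission and reaction delays'', arXiv:2604.18848, (2026).

\bibitem{CS} F.~Cucker and S.~Smale, ``Emergent behavior in flocks'', \textit{IEEE Trans. Automat. Control}, 52 (2007), 852--862.

\bibitem{Daf} C.~M.~Dafermos, ``Asymptotic stability in viscoelasticity'', \textit{Arch. Ration. Mech. Anal.}, 37 (1970), 297--308.

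\bibitem{GLS} G.~Gripenberg, S.-O.~Londen, and O.~Staffans, \textit{Volterra Integral and Functional Equations}, Cambridge University Press, Cambridge, 1990.

\bibitem{HL} S.-Y.~Ha and J.-G.~Liu, ``A simple proof of the Cucker--Smale flocking dynamics and mean-field limit'', \textit{Commun. Math. Sci.}, 7 (2009), 297--325.

\bibitem{HWWZ} S.-Y.~Ha, X.~Wang, C.~Wu, and F.~Zeng, ``Quantitative flocking of Cucker--Smale flocks under time-delay and noise'', arXiv:2611.16613, (2026).

\bibitem{HM} J.~Haskovec and I.~Markou, ``Exponential asymptotic flocking in the Cucker--Smale model with distributed reaction delays'', \textit{Math. Biosci. Eng.}, 17 (2020), 5651--5671.

\bibitem{Kelly} F.~P.~Kelly, \textit{Reversibility and Stochastic Networks}, Wiley, Chichester, 1979.

\bibitem{KM} C.~E.~Kenig and F.~Merle, ``Global well-posedness, scattering and blow-up for the energy-critical, focusing, non-linear Schr\"odinger equation in the radial case'', \textit{Invent. Math.}, 166 (2006), 645--675.

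\bibitem{LK} G.~A.~Leonov and N.~V.~Kuznetsov, ``Hidden attractors in dynamical systems'', \textit{Internat. J. Bifur. Chaos}, 23 (2013), 1330002.

\bibitem{Mor} C.~S.~Morawetz, ``Time decay for the nonlinear Klein--Gordon equation'', \textit{Proc. Roy. Soc. London Ser. A}, 306 (1968), 291--296.

\bibitem{MFGDV} F.~J.~Mu\~noz-Almaraz, E.~Freire, J.~Gal\'an, E.~Doedel, and A.~Vanderbauwhede, ``Continuation of periodic orbits in conservative and Hamiltonian systems'', \textit{Phys. D}, 181 (2003), 1--38.

\bibitem{PR} C.~Pignotti and I.~Reche Vallejo, ``Asymptotic analysis of a Cucker--Smale system with leadership and distributed delay'', arXiv:1807.03172, (2018).

\bibitem{PW} C.~Pignotti and Y.-Q.~Wang, ``Exponential consensus and flocking in multi-agent systems with infinite fading memory'', arXiv:2609.02454, (2026).

\bibitem{Pliss} V.~A.~Pliss, ``On a conjecture of Smale'', \textit{Differ. Uravn.}, 8 (1972), 268--282.

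\bibitem{RC} M.~Rodriguez Cartabia, ``Cucker--Smale model with time delay'', \textit{Discrete Contin. Dyn. Syst.}, 42 (2022), 2409--2432.

\bibitem{Shen} J.~Shen, ``Cucker--Smale flocking under hierarchical leadership'', \textit{SIAM J. Appl. Math.}, 68 (2007), 694--719.

\bibitem{YCC} W.~Yu, G.~Chen, and M.~Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems'', \textit{Automatica}, 46 (2010), 1089--1095.

\end{thebibliography}
\end{document}
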